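# An Order Barrier for Fast Sampling in Real-Time Economic NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract—** Optimality-tracking schemes for Economic Nonlinear Model Predictive Control (ENMPC) keep the shooting grid fixed and require a short sampling period. In this paper, we ask whether the tracked control law stabilises the plant when it is sampled faster than the grid. We consider single-input problems whose dynamics and stage-cost are affine in the input, near a dissipative interior steady state with a compatible terminal cost. The horizon is fixed, integration is exact, and the grid is uniform and sufficiently fine. The answer depends on the singular order $r$, which is the relative degree when the cost is a squared output. If $r\le4$ and the slow dynamics of the undiscretised law is stable, every sampling period up to the grid step is stabilising. If $r\ge5$, every sampling period below a fixed fraction of the grid step is destabilising. Any given oversampling ratio is destabilising once $r$ is large enough. For short sampling periods, the same dichotomy holds for contractive real-time optimisers.

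## I. INTRODUCTION

Real-time NMPC algorithms follow the solution of a parametric program by means of a few iterations per sample [2], [3], [4]. Hours, Shukla and Jones [1] proposed such a scheme for ENMPC, based on multiple shooting and an augmented Lagrangian. Their analysis bounds the distance to the optimal solution when consecutive states are close, which calls for a short sampling period $\tau$. The program being tracked keeps its grid step $h$. An input that was optimised to be held for a time $h$ is thus replaced after a time $\tau$, which may be much smaller. The effect of this mismatch on the plant is not addressed in [1].

Stability proofs for the combined plant and optimiser start from a stability or contractivity property of the loop under exact optimisation [5], [6], [7]. Gautam and Nicotra [8] established such a property for $\tau<h$ when both are small. They assume a positive definite stage-cost and Lipschitz convergence of the discretised feedback to a continuous-time one. Economic costs often contain no input penalty, as in the bioreactor of [1]. The problem is then singular, and the feedback gain diverges as $h\to0$. For singular costs, the closest result that we know of is due to Chen, Ballance and Gawthrop [9]. Their explicit predictive law uses a Taylor expansion of the output. With one constant input over the whole horizon, they found it to be stable up to relative degree four, but not at the higher degrees that they tabulated. One would expect accurate predictions on a fine grid to remove such a limitation.

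In this paper, we show that they do not. We treat single-input, input-affine problems near a dissipative interior steady state, with a compatible terminal cost. On all sufficiently fine uniform grids, fast sampling is destabilising if the singular order is at least five, and refinement speeds up the instability. Up to order four, every $\tau\le h$ is stabilising, provided that the slow dynamics is stable. The reduction to fast and slow variables follows singular and cheap control theory [10], [11]. The role of Euler–Frobenius polynomials is classical for splines [12] and sampling zeros [13]. Our contribution is the analysis of the oversampled loop, for every order.

In Section III, the closed loop is described. In Section IV, we compute the limit of the feedback gain, decide its stability and draw the consequences for real-time schemes. Finally, Section V examines a cascade of five lags.

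## II. NOTATION

The Euclidean norm is denoted by $|\cdot|$, and $[z^j]g$ is the coefficient of $z^j$ in a power series $g$. In $\mathbb R^r$, the unit vectors are $e_1,\dots,e_r$, and $J$ is the shift matrix, with $Je_1=0$ and $Je_{i+1}=e_i$. The letter $C$ stands for constants that depend neither on the grid nor on the sampling period, unless stated otherwise.

## III. THE OVERSAMPLED ENMPC LOOP

### A. Problem formulation

Consider $\dot x=f(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb R$, and let $\varphi(t;x,u)$ be its flow under a constant input. The horizon $T$ is fixed and $h:=T/N$. The multiple-shooting program is

$$
\begin{aligned}
\mathcal P_N(x):\quad \underset{s,\,q}{\text{minimise}}\ \ &\sum_{i=0}^{N-1}\int_0^h l(\varphi(t;s_i,q_i),q_i)\,dt+V_f(s_N)\\
\text{s.t.}\ \ & s_0=x,\quad s_{i+1}=\varphi(h;s_i,q_i),\quad s_i\in\mathcal X,\quad q_i\in\mathcal U .
\end{aligned}
$$

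**Assumption 3.1 (Affine data and dissipativity):** The functions $f$, $l$ and $V_f$ are smooth, and $f$ and $l$ are affine in $u$. The origin is a steady state in the interior of $\mathcal X\times\mathcal U$. For some smooth function $\lambda$, the rotated costs
$$\tilde l:=l-\nabla\lambda^\top f,\qquad \tilde V_f:=V_f+\lambda$$
have local minima at the origin.

This is a local form of the usual dissipativity condition [14]. If $l$ has a minimum at the origin, one may take $\lambda=V_f=0$, which gives the formulation of [1].

Let $(A,b)$ be the linearisation of $f$. The Hessian of $\tilde l$ at the origin is positive semidefinite and its $uu$ entry is zero. Hence it equals $\operatorname{diag}(Q,0)$ with $Q\succeq0$. We also set $F:=\nabla^2\tilde V_f(0)\succeq0$.

**Assumption 3.2 (Finite singular order):** There is a least integer $r\ge1$ such that $QA^{r-1}b\ne0$.

Rotation changes the objective by a function of $x$ only, and the rotated costs have zero gradient at the origin. The second-order approximation of the problem is therefore to minimise

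$$\int_0^T x^\top Qx\,dt+x(T)^\top Fx(T),\qquad \dot x=Ax+bu,\tag{1}$$

over piecewise constant inputs.

### B. Slow dynamics

Put $k_*:=A^{r-1}b$ and $c:=k_*^\top Q/(k_*^\top Qk_*)^{1/2}$, and scale the input so that $ck_*=1$. The output $y:=cx$ has relative degree $r$. The matrix $Q-c^\top c$ is positive semidefinite and vanishes on $\mathcal K:=\operatorname{span}(b,\dots,A^{r-1}b)$.

Let $\eta\in\mathbb R^{n-r}$ be linear coordinates of $x$ modulo $\mathcal K$, and let $\mathbf y:=(y,\dots,y^{(r-1)})$. Then $(\mathbf y,\eta)$ are coordinates on $\mathbb R^n$. Since $A$ maps $\mathcal K\cap\ker c$ into $\mathcal K$, we have

$$y^{(r)}=u+cA^rx,\qquad \dot\eta=A_0\eta+b_0y,\qquad x^\top Qx=y^2+\eta^\top Q_0\eta,\tag{2}$$

with $Q_0\succeq0$. Completing squares gives
$$x^\top Fx=\eta^\top F_0\eta+(\mathbf y-G\eta)^\top F_1(\mathbf y-G\eta),\qquad F_0,F_1\succeq0 .$$
Let $S$ solve
$$-\dot S=A_0^\top S+SA_0+Q_0-Sb_0b_0^\top S,\qquad S(T)=F_0,$$
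and set $\kappa(t):=-b_0^\top S(t)$. Differentiating $\eta^\top S\eta$ shows that, up to a function of the initial state, the cost (1) equals

$$\int_0^T(y-\kappa\eta)^2dt+(\mathbf y-G\eta)^\top F_1(\mathbf y-G\eta)\big|_{t=T}.\tag{3}$$

Without a grid, the receding-horizon law would thus enforce $y=\kappa(0)\eta$. We call
$$A_s:=A_0+b_0\kappa(0)$$
the *slow matrix*. It does not depend on $N$. If $r=n$, it is empty and counts as Hurwitz.

### C. The tracked control law

If the cost (1) vanishes for a zero initial state, then $y\equiv0$, and (2) gives $u\equiv0$. So (1) is positive definite in the inputs. The bounds are inactive and the shooting constraints are linearly independent. Hence, for every $N$, the steady solution of $\mathcal P_N(0)$ is strongly regular. It extends to a smooth primal-dual branch $w^*(x)$ of local minimisers, whose first input satisfies
$$q_0^*(x)=K_Nx+O(|x|^2),$$
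where $K_N$ is the optimal first-step gain of (1). The closed loop is

$$u(t)=q_0^*(x(k\tau)),\qquad t\in[k\tau,(k+1)\tau),\qquad \tau=\theta h,\quad\theta\in(0,1].\tag{4}$$

By convention, $\theta=0$ means $u(t)=q_0^*(x(t))$.

## IV. STABILITY ANALYSIS

Two ingredients are needed. The first is that $K_N$, suitably scaled, tends to a gain that depends only on $r$. The second is the stability of an integrator chain under this gain.

### A. Limit of the feedback gain

Let $B$ be the cardinal B-spline of degree $r$ with knots $0,\dots,r+1$. We use the following facts from [12]. The Euler–Frobenius polynomial
$$\mathcal A(z):=(2r+1)!\sum_{j=-r}^r z^{r+j}\int B(t)B(t-j)\,dt$$
has the Eulerian numbers of order $2r+1$ as coefficients. Its roots are $-\beta_i$ and $-1/\beta_i$, where $1>\beta_1>\dots>\beta_r>0$. Moreover,

$$\frac{|\mathcal A(e^{i\omega})|}{(2r+1)!}=\sum_{k\in\mathbb Z}\Big(\frac{2\sin(\omega/2)}{\omega+2\pi k}\Big)^{2r+2}.\tag{5}$$

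Define
$$d(z):=\prod_{i=1}^r(1+\beta_iz)=\sum_{j=0}^rd_jz^j,\qquad P(t):=\sum_{j=0}^rd_j\binom{t+r-j}{r},$$
so that $\sum_{k\ge0}P(k)z^k=d(z)/(1-z)^{r+1}$. Set
$$a_m:=P^{(m)}(0),\qquad K:=(a_r,\dots,a_1),$$
and note that $a_0=1$.

The *fast loop* is the chain $\zeta'=J\zeta+e_rv$ under the feedback $v=-K\zeta$, sampled with period $\theta$. With $\Phi_\theta:=e^{\theta J}$ and $\Psi_\theta:=\int_0^\theta e^{tJ}e_r\,dt$, its transition matrix is
$$\Phi_\theta-\Psi_\theta K=:I+\theta W_\theta .$$
The matrix $W_\theta$ extends continuously to $W_0=J-e_rK$.

Since $Ke^{tJ}e_r=P'(t)$, we have $K\Phi_\theta^{k-1}\Psi_\theta=P(k\theta)-P((k-1)\theta)$. The matrix determinant lemma then gives

$$
\begin{aligned}
\chi_\theta(z):=\det\big(I-z(I+\theta W_\theta)\big)&=(1-z)^r\big(1+zK(I-z\Phi_\theta)^{-1}\Psi_\theta\big)\\
&=(1-z)^{r+1}\sum_{k\ge0}P(k\theta)z^k .
\end{aligned}\tag{6}
$$

In particular $\chi_1=d$. At $\theta=1$, the fast loop is therefore stable, with eigenvalues $-\beta_i$.

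**Lemma 4.1 (Optimal chain trajectories):** Let $\zeta'=J\zeta+e_rv$ on $[0,\infty)$, with $v=v_k$ on $[k,k+1)$. Assume that $\zeta_1\in L^2$ is orthogonal to $B(\cdot-j)$ for all integers $j\ge0$. Then $v_0=-K\zeta(0)$.

*Proof:* Expand $\zeta_1=\sum_{i\ge-r}y_iB(\cdot-i)$. Local linear independence of B-splines gives $y_i\to0$. Orthogonality says that $(y_i)$ obeys the recurrence with characteristic polynomial $\mathcal A$. It is thus a combination of the sequences $(-\beta_m)^i$, and by linearity it suffices to treat one of them.

In that case $\zeta(1)=-\beta_m\zeta(0)$, so that $\zeta(0)=(-\beta_mI-\Phi_1)^{-1}\Psi_1v_0$. By (6), the identity $\chi_1(-1/\beta_m)=0$ reads $K(-\beta_mI-\Phi_1)^{-1}\Psi_1=-1$. ∎

We now pass to the time $\bar t=t/h$ and the variables
$$v:=h^ru,\qquad \zeta:=\big(y-\kappa(t)\eta,\ h\dot y,\ \dots,\ h^{r-1}y^{(r-1)}\big).$$
Then (2) becomes the linear system

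$$
\zeta'=J\zeta+e_rv+O(h)(|\zeta|+|\eta|),\qquad
\eta'=h\big((A_0+b_0\kappa(t))\eta+b_0\zeta_1\big).\tag{7}
$$

**Theorem 4.1 (Universal gain):** Under Assumptions 3.1 and 3.2, as $N\to\infty$, the first optimal input of (1) satisfies
$$v_0=-K\zeta(0)+o(1)(|\zeta(0)|+|\eta(0)|).$$

*Proof:* Divide (3) by $h$, so that the running cost is $\int\zeta_1^2\,d\bar t$. Let $\mathcal V_k$ be the optimal cost-to-go from $\bar t=k$. It is a positive semidefinite quadratic form. We first show that, for large $N$,

$$\mathcal V_k(\zeta,\eta)\le C(|\zeta|^2+|\eta|^2),\qquad 0\le k\le N-r.\tag{8}$$

Apply $v_j=-K\zeta(j)$ for $k\le j<N-r$. In a suitable norm, (7) gives, for some $\rho<1$,
$$|\zeta(j+1)|\le\rho|\zeta(j)|+Ch|\eta(j)|,\qquad |\eta(j+1)|\le|\eta(j)|+Ch(|\zeta(j)|+|\eta(j)|).$$
As $Nh=T$, the state stays within a constant multiple of its initial norm. Hence
$$|\zeta(j)|\le C(\rho^{j-k}+h)(|\zeta(k)|+|\eta(k)|),$$
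and the accumulated cost obeys the bound in (8).

Use the last $r$ inputs to enforce $\mathbf y(T)=G\eta(T)$, which cancels the terminal term. This condition has the form $\zeta(N)=G_h\eta(N)$ with $G_h$ bounded. As a linear system for the inputs, its matrix is within $O(h)$ of the invertible reachability matrix of $(\Phi_1,\Psi_1)$. These inputs are therefore $O(|\zeta(k)|+|\eta(k)|)$, which proves (8).

Now fix $\zeta(0)$ and $\eta(0)$, and consider the optimal trajectories as $N\to\infty$. By (8), $\int_0^N\zeta_1^2\le C$. For $t\in[0,1]$,
$$\zeta_1(k+t)=v_k\big(t^r/r!+O(h)\big)+O(|\zeta(k)|+|\eta(k)|).$$
By induction on $k$, each $v_k$ is bounded in $N$. Any subsequence thus has a further subsequence along which $\zeta$ converges locally uniformly to a trajectory $\bar\zeta$ of the chain, with $\bar\zeta_1\in L^2$.

Fix $j\ge0$ and $\varepsilon\in\mathbb R$, and put $k:=j+r+1$. Add the step function $\varepsilon B^{(r)}(\cdot-j)$ to the input. Up to $O(h)$, this adds $\varepsilon B(\cdot-j)$ to $\zeta_1$ on $[0,k]$ and leaves the state at $k$ unchanged. By (8), the value of $\mathcal V_k$ changes by $O(h)$. In the limit, the principle of optimality yields
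$$\int_0^k\big(\bar\zeta_1+\varepsilon B(\cdot-j)\big)^2\ge\int_0^k\bar\zeta_1^2\qquad\text{for all }\varepsilon .$$
So Lemma 4.1 applies, and $v_0\to-K\zeta(0)$. The claim follows because $v_0$ is linear in the initial state. ∎

### B. Stability of the fast loop

**Theorem 4.2 (Fast loop):**

1. If $r\le4$, then $W_0$ is Hurwitz and $I+\theta W_\theta$ is Schur stable for all $\theta\in(0,1]$.
2. If $r\ge5$, then $W_0$ has an eigenvalue with positive real part.
3. For each fixed $\theta\in(0,1)$, the spectral radius of $I+\theta W_\theta$ tends to infinity as $r\to\infty$.

Low orders are settled with Table I. Each $\beta_i$ is given to within $10^{-6}$, which can be checked by a sign change of $\mathcal A$. The resulting $a_m$ are given to within $10^{-4}$.

**TABLE I: Roots and gains.**

| $r$ | $\beta_1,\dots,\beta_r$ | $a_1,\dots,a_r$ |
|---|---|---|
| 1 | .267949 | 1.2679 |
| 2 | .430575, .043096 | 1.7276, 1.4922 |
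| 3 | .535280, .122555, .009149 | 2.0439, 2.6664, 1.7392 |
| 4 | .607997, .201751, .043223, .002121 | 2.2843, 3.6868, 3.8595, 2.0202 |
| 5 | .661266, .272180, .089760, .016670, .000511 | 2.4780, 4.5936, 6.1359, 5.3618, 2.3427 |
| 6 | .701894, .333107, .138901, .043214, .006738, .000125 | 2.6403, 5.4118, 8.4683, 9.6562, 7.2399, 2.7141 |

*Proof of 1):* In (6), sum the series $\sum_kk^mz^k$ and substitute $z=(1-\theta s/2)/(1+\theta s/2)$. For $r\le5$, with $a_m:=0$ for $m>r$, this gives

$$\chi_\theta(z)=\frac{\theta^r}{(1+\theta s/2)^r}\sum_{m=0}^rp_ms^{r-m},\qquad p_m:=\tilde a_m-\frac\theta2\tilde a_{m+1},\tag{9}$$

where
$$\tilde a_1=a_1-\frac{\theta^2a_3}{12}+\frac{\theta^4a_5}{120},\qquad \tilde a_2=a_2-\frac{\theta^2a_4}6,\qquad \tilde a_3=a_3-\frac{\theta^2a_5}4,$$
and $\tilde a_m=a_m$ otherwise. At $\theta=0$, the sum in (9) is the characteristic polynomial of $W_0$. It suffices to show that the sum is a Hurwitz polynomial of degree $r$ for all $\theta\in[0,1]$.

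For $r\le2$, all $p_m$ are positive by Table I, which is enough.

For $r=3$, to three decimals,
$$
\begin{aligned}
p_0&=1-1.022\theta+0.072\theta^3, & p_1&=2.044-1.333\theta-0.145\theta^2,\\
p_2&=2.666-0.870\theta, & p_3&=1.739 .
\end{aligned}
$$
Thus $p_1>p_0>0$ and $p_2>p_3>0$, which gives the Routh condition $p_1p_2>p_0p_3$.

For $r=4$,
$$
\begin{aligned}
p_0&=1-1.142\theta+0.161\theta^3, & p_1&=2.284-1.843\theta-0.322\theta^2+0.168\theta^3,\\
p_2&=3.687-1.930\theta-0.337\theta^2, & p_3&=3.860-1.010\theta,\qquad p_4=2.020 .
\end{aligned}
$$
These are non-increasing on $[0,1]$ and positive at $1$. We have $p_1<\frac23p_2$ and $p_3>\frac43p_4$, hence $p_2p_3>2p_1p_4$. With each coefficient correct to $0.01$,
$$p_1p_2-2p_0p_3=0.70-0.37\theta-0.70\theta^2+0.62\theta^3+0.11\theta^4-0.06\theta^5 .$$
Since $\theta^2(1-\theta)\le4/27$, this is at least $0.69-0.38-0.10-0.61\cdot\frac4{27}>0$. The two inequalities imply the Routh condition $p_1p_2p_3>p_0p_3^2+p_1^2p_4$. ∎

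Higher orders require an estimate that is uniform in $r$. Let
$$D_k(t):=\prod_{i=1}^k(1+t/i),\qquad g_m:=D_{r-1}^{(m)}(0),\qquad \bar\beta:=d_1/r .$$
Raising $r$ by one replaces $g_m$ by $g_m+mg_{m-1}/r$.

**Lemma 4.2 (Coefficient bounds):** If $r\ge7$, then $\bar\beta<0.205$ and
$$a_2\le g_2+2\alpha g_1,\qquad a_4\ge g_4+4\alpha'g_3,$$
where $\alpha:=\bar\beta+1/r$ and $\alpha':=0.82\bar\beta+1/r$.

*Proof:* On the unit circle, $|\mathcal A|$ is proportional to $|d|^2$. Hence
$$d_1=\frac1\pi\int_0^\pi\log|\mathcal A(e^{i\omega})|\cos\omega\,d\omega .$$
The right-hand side of (5) is the product of $(2\sin(\omega/2)/\omega)^{2r+2}$ and $\sum_k(\omega/(\omega+2\pi k))^{2r+2}$. The second factor increases on $[0,\pi]$, so its contribution to the integral is negative. Integrating the contribution of the first factor by parts gives
$$d_1\le(r+1)\Big(\frac2\pi\int_0^\pi\frac{\sin\omega}\omega\,d\omega-1\Big)<0.179\,(r+1).$$
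This proves $\bar\beta<0.205$.

Let $\delta_j:=d_j/\binom rj$. Newton's inequalities give $\delta_{j+1}\le\bar\beta\delta_j$. Factorising the binomial coefficients in $P$, we obtain

$$P(t)=(1+\alpha t)D_{r-1}(t)+t\sum_{j=2}^r\frac{(-1)^{j-1}\delta_j}{j}R_j(t),\qquad R_j(t):=D_{j-1}(-t)D_{r-j}(t).\tag{10}$$

Write $E_m:=g_m/m!$. The inequality $E_3\ge\frac5{12}E_1$ is an equality at $r=7$ and persists as $r$ grows, because $E_2>\frac5{12}$.

Each $R_j$ is a product of factors $1-t^2/i^2$ and of factors $1\pm t/i$ with a common sign, over distinct indices $i<r$. Therefore
$$|[t]R_j|\le E_1,\qquad |[t^3]R_j|\le\max\{E_3,\tfrac{\pi^2}6E_1\}\le4E_3 .$$
For $j=2$, we also have
$$[t]R_2=\sum_{i=2}^{r-2}\frac1i\ge\frac{E_1}2,\qquad [t^3]R_2\le E_3 .$$
The last term of (10) thus contributes at most
$$\delta_2E_1\Big(-\frac14+\frac{\bar\beta}{3(1-\bar\beta)}\Big)\le0$$
to $[t^2]P$. To $[t^4]P$, it contributes at least
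$$-E_3\Big(\frac{\bar\beta^2}2+\frac{4\bar\beta^3}{3(1-\bar\beta)}\Big)\ge-0.18\,\bar\beta E_3 .$$
Multiplying the two coefficients by $2!$ and $4!$ gives the claim. ∎

*Proof of 2):* Suppose that all roots of $\sum_ma_ms^{r-m}$ lie in the closed left half-plane. Then $a_m\ge0$, and the polynomial is a limit of Hurwitz polynomials of degree $r$.

By the Hermite–Biehler theorem [15], the even-indexed coefficients of a Hurwitz polynomial form a real-rooted polynomial, and so do the odd-indexed ones. Newton's inequalities and a passage to the limit give

$$a_4\le\mu_ra_2^2,\qquad \mu_r:=\frac{\lfloor r/2\rfloor-1}{2\lfloor r/2\rfloor}<\frac12,\tag{11}$$

together with $4a_1a_5\le a_3^2$ when $r=6$. We obtain a contradiction in each case.

*Case $r=5$.* Table I gives $4a_4>21.44$ and $a_2^2<21.11$, while $\mu_5=1/4$.

*Case $r=6$.* Table I gives $4a_1a_5>76.4$ and $a_3^2<71.8$.

*Case $7\le r\le12$.* By Lemma 4.2,
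$$a_4-\mu_ra_2^2\ge\phi_r(\bar\beta):=g_4+4\alpha'g_3-\mu_r(g_2+2\alpha g_1)^2 .$$
The function $\phi_r$ is concave. By Table II, it is positive at both ends of $[0,0.205]$, which contradicts (11).

**TABLE II: Derivatives of $D_{r-1}$ and lower bounds on $\phi_r$.**

| $r$ | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $\phi_r(0)$ | $\phi_r(0.205)$ |
|---|---|---|---|---|---|---|
| 7 | 2.4500 | 4.5111 | 6.1250 | 5.8333 | 0.28 | 0.57 |
| 8 | 2.5929 | 5.2111 | 8.0583 | 9.3333 | 0.48 | 0.81 |
| 9 | 2.7179 | 5.8593 | 10.0125 | 13.3625 | 2.14 | 3.01 |
| 10 | 2.8290 | 6.4633 | 11.9656 | 17.8125 | 2.83 | 3.82 |
| 11 | 2.9290 | 7.0291 | 13.9046 | 22.5987 | 4.78 | 6.29 |
| 12 | 3.0199 | 7.5616 | 15.8216 | 27.6550 | 5.82 | 7.50 |
| 13 | 3.1032 | 8.0649 | 17.7120 | 32.9288 | – | – |

*Case $r\ge13$.* Here $g_1\ge3.1$ and $g_2\ge g_1^2-\pi^2/6\ge0.82g_1^2\ge2.5g_1$. We claim that

$$2g_4>g_2^2,\qquad g_3\ge0.7g_1g_2 .\tag{12}$$

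Both hold at $r=13$ by Table II. Whenever they hold, any $\gamma\in[0,0.3]$ and $\gamma'\ge0.82\gamma$ satisfy

$$2(g_4+4\gamma'g_3)-(g_2+2\gamma g_1)^2>4\gamma g_1g_2\,(1.64\cdot0.7-1-0.12)\ge0 .\tag{13}$$

With $\gamma=\gamma'=1/r$, this carries the first inequality of (12) from $r$ to $r+1$. The second is carried over by
$$g_3+3\gamma g_2-0.7(g_1+\gamma)(g_2+2\gamma g_1)\ge\gamma\,(2.3g_2-1.4g_1^2-1.4\gamma g_1)>0 .$$
So (12) holds for all $r\ge13$. Now apply (13) with $(\gamma,\gamma')=(\alpha,\alpha')$. Lemma 4.2 yields $2a_4>a_2^2$, which contradicts (11). ∎

*Proof of 3):* Let $\sigma_j$ be the elementary symmetric functions of the numbers $1+\beta_i\in(1,2)$, and let $\sigma:=\sigma_1\ge r$. Then $\sigma_j/\sigma^j\le1/j!$, and this ratio tends to $1/j!$ as $r\to\infty$. Writing $1+\beta_iz=(1-z)+(1+\beta_i)z$ in $d$ gives $P(t)=\sum_j\sigma_j\binom tj$. We show that, for each fixed $t\ge0$,

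$$P(t)/\sigma^t\to1/\Gamma(1+t).\tag{14}$$

For integer $t$, the sum stops at $j=t$ and (14) is immediate. Otherwise let $m:=\lceil t\rceil$. For $j\ge m$, the Beta integral gives
$$\binom tj=\frac1{\Gamma(-t)\Gamma(1+t)}\int_0^1(-u)^ju^{-t-1}(1-u)^t\,du .$$
Substituting $u=\xi/\sigma$, we get
$$\frac{P(t)}{\sigma^t}=o(1)+\frac1{\Gamma(-t)\Gamma(1+t)}\int_0^\sigma\xi^{-t-1}\Big(1-\frac\xi\sigma\Big)^t\mathcal R(\xi)\,d\xi,$$
where
$$\mathcal R(\xi):=\prod_i\Big(1-\frac{(1+\beta_i)\xi}\sigma\Big)-\sum_{j<m}\frac{\sigma_j}{\sigma^j}(-\xi)^j .$$
The product has modulus at most one on $[0,\sigma]$. Hence $|\mathcal R(\xi)|\le C\min\{\xi^m,\xi^{m-1}\}$, with $C$ independent of $r$. By dominated convergence, the integral tends to
$$\int_0^\infty\xi^{-t-1}\Big(e^{-\xi}-\sum_{j<m}\frac{(-\xi)^j}{j!}\Big)d\xi=\Gamma(-t),$$
which proves (14).

It follows that $\sum_kP(k\theta)(z/\sigma^\theta)^k$ converges coefficientwise to the Mittag-Leffler function
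$$\mathcal M(z):=\sum_{k\ge0}\frac{z^k}{\Gamma(1+k\theta)} .$$
For $0<\theta<1$, one has $\xi\mathcal M(-\xi)\to1/\Gamma(1-\theta)$ as $\xi\to+\infty$ [16]. So $\mathcal M$ is not the exponential of a polynomial. There is thus an integer $j>1/\theta$ with $\ell_j:=[z^j]\log\mathcal M\ne0$. Taking logarithms in (6) gives
$$\operatorname{tr}(I+\theta W_\theta)^j=r+1-j\sigma^{j\theta}(\ell_j+o(1)).$$
Since $\sigma\ge r$ and $j\theta>1$, the modulus of this trace divided by $r$ tends to infinity. So does the spectral radius. ∎

At $\theta=1$, the function $\mathcal M$ is the exponential and the last step breaks down. This is consistent with the stability of the loop that is sampled on the grid.

### C. Stability of the closed loop

**Theorem 4.3 (Order barrier):** Let Assumptions 3.1 and 3.2 hold, and consider the origin of the closed loop (4).

1. If $r\le4$ and $A_s$ is Hurwitz, there is $N_0$ such that the origin is locally exponentially stable for all $N\ge N_0$ and all $\theta\in[0,1]$.
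2. If $r\ge5$, there are $\theta_r,\nu_r>0$, depending only on $r$, and an integer $N_0$ such that the origin is unstable for all $N\ge N_0$ and all $\theta\in[0,\theta_r]$. The linearised transition matrix has spectral radius at least $1+\nu_r\tau/h$. For $\theta=0$, the matrix $A+bK_N$ has an eigenvalue with real part at least $\nu_r/h$.
3. For each $\theta\in(0,1)$ there is $r_\theta$ such that, if $r\ge r_\theta$, the origin is unstable for all large $N$.
4. If $\theta=1$ and $A_s$ is Hurwitz, the origin is locally exponentially stable for all large $N$, whatever the order $r$.

*Proof:* The closed loop is smooth near the origin, so it suffices to study its linearisation. Use the variables of (7) with $\kappa$ frozen at $\kappa(0)$. By Theorem 4.1, one sampling period acts as

$$
\begin{aligned}
\zeta^+&=\zeta+\theta\big(W_\theta\zeta+o(1)(|\zeta|+|\eta|)\big),\\
\eta^+&=\eta+\theta h\big(A_s\eta+O(|\zeta|)+o(1)|\eta|\big).
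\end{aligned}\tag{15}
$$

The remainders are linear in the state, and the estimates are uniform in $\theta$ as $N\to\infty$. For $\theta=0$, read difference quotients as derivatives.

Suppose that $A_s$ is Hurwitz and that the fast loop is stable for all $\theta$ in a compact set $\Theta\subset[0,1]$. The equations
$$W_\theta^\top X_\theta+X_\theta W_\theta+\theta W_\theta^\top X_\theta W_\theta=-I,\qquad A_s^\top X_s+X_sA_s=-I$$
have positive definite solutions, and $X_\theta$ is continuous on $\Theta$. For $U:=\gamma\,\zeta^\top X_\theta\zeta+h^{-1}\eta^\top X_s\eta$, (15) gives
$$\frac{U^+-U}\theta\le-\gamma|\zeta|^2-|\eta|^2+C|\zeta||\eta|+(1+\gamma)\,o(1)\,(|\zeta|^2+|\eta|^2).$$
With $\gamma:=C^2+1$, the right-hand side is negative definite for large $N$, uniformly on $\Theta$. The choice $\Theta=[0,1]$ proves 1), by Theorem 4.2. The choice $\Theta=\{1\}$ proves 4).

Next, write the transition matrix of (15) as $I+\theta\mathcal W_{N,\theta}$. Then $\mathcal W_{N,\theta}\to\operatorname{diag}(W_\theta,0)$ uniformly in $\theta$. Any eigenvalue of the fast loop outside the closed unit disc therefore persists for large $N$. With Theorem 4.2, this proves 3).

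If $r\ge5$, choose $\theta_r$ and $\nu_r$ such that $W_\theta$ has an eigenvalue with real part above $2\nu_r$ for all $\theta\le\theta_r$. For large $N$, the matrix $\mathcal W_{N,\theta}$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu\ge\nu_r$. Then $|1+\theta\nu|\ge1+\theta\nu_r$, which proves 2). ∎

The instability in 2) is not a discretisation error that disappears on finer grids. Its time scale is proportional to $h$.

It remains to replace the exact solution by a real-time iterate $\bar w_k$, whose first input is applied at the state $x_k=x(k\tau)$. Let $\epsilon_k:=|\bar w_k-w^*(x_k)|$. We assume that

$$\epsilon_{k+1}\le L_w\epsilon_k+L_s|x_{k+1}-x_k|,\qquad L_w<1,\tag{16}$$

whenever $x_k$, $x_{k+1}$ and $\epsilon_k$ lie in a fixed neighbourhood of zero, with constants independent of $\tau$. This is the contraction property sought in [1, Thm. 4.2] and in [4].

**Corollary 4.1 (Real-time schemes):** Let Assumptions 3.1 and 3.2 hold, fix a sufficiently large $N$, and assume (16). For all sufficiently small $\tau>0$, the following holds.

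1. If $r\le4$ and $A_s$ is Hurwitz, then $(x_k,\epsilon_k)\to0$ exponentially from all small initial values.
2. If $r\ge5$, there is a ball around the origin that $x_k$ leaves from arbitrarily small initial states, even with $\epsilon_0=0$.

*Proof:* Constants may now depend on $N$. With $A_N:=A+bK_N$, we have near the origin
$$x_{k+1}=x_k+\tau(A_Nx_k+\Delta_k),\qquad |\Delta_k|\le C(\epsilon_k+\tau|x_k|+|x_k|^2).$$
Inequality (16) then gives $\epsilon_{k+1}\le(L_w+C\tau)\epsilon_k+C\tau|x_k|$.

In case 1), $A_N$ is Hurwitz by Theorem 4.3. In a Lyapunov norm, for some $\nu>0$ and for small $\tau$ and $x_k$,
$$|x_{k+1}|\le(1-\nu\tau)|x_k|+C\tau\epsilon_k .$$
Hence $|x_k|+\sqrt\tau\,\epsilon_k$ decreases geometrically.

In case 2), the inequality $\epsilon_k\le\sqrt\tau|x_k|$ is preserved for small $\tau$ while $x_k$ remains small. Thus $|\Delta_k|\le C(\sqrt\tau+|x_k|)|x_k|$. Choose $\nu>0$ such that $A_N-\nu I$ has an eigenvalue in the open right half-plane and none on the imaginary axis. By the inertia theorem [17], there is a symmetric $X$ with a positive eigenvalue such that
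$$A_N^\top X+XA_N\succ2\nu X .$$
In a small ball, and for small $\tau$, it follows that
$$x_{k+1}^\top Xx_{k+1}\ge(1+2\nu\tau)\,x_k^\top Xx_k .$$
Any trajectory with $x_0^\top Xx_0>0$ and $\epsilon_0=0$ must therefore leave the ball. ∎

For $r\ge5$, increasing the penalty or the number of iterations may improve the constants in (16), but the plant remains unstable for short sampling periods.

## V. NUMERICAL EXAMPLE

Consider the cascade
$$\dot x_1=-x_1+u,\qquad \dot x_i=-x_i+x_{i-1}\quad(i=2,\dots,5),$$
with $l=x_5^2$ and $V_f=0$. The plant is open-loop stable, the data are polynomial, and $r=n=5$.

By the proof of Theorem 4.3, the polynomial in (9) decides stability on all sufficiently fine grids, unless it has roots on the imaginary axis. Table III lists the first column of its Routh array, computed from Table I.

**TABLE III: Routh test for $r=5$.**

| $\tau$ | First column | Closed loop for large $N$ |
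|---|---|---|
| $h/2$ | 0.41, 1.26, 1.35, 0.91, 0.54, 2.34 | stable |
| $h/3$ | 0.60, 1.67, 1.64, 0.95, 0.10, 2.34 | stable |
| $h/4$ | 0.69, 1.88, 1.77, 0.97, −0.09, 2.34 | unstable |
| $0$ | 1.00, 2.48, 2.12, 0.97, −0.71, 2.34 | unstable |

Solving the program exactly three times per shooting interval preserves stability, whereas solving it four times destroys it.

## VI. CONCLUSIONS

The control law tracked by real-time ENMPC schemes has been analysed for sampling periods shorter than the grid step. For single-input affine problems near a dissipative interior steady state, with a compatible terminal cost and stable slow dynamics, arbitrarily fast sampling is stabilising on fine uniform grids if and only if the singular order is at most four. At higher orders, the short sampling period that favours optimality tracking destabilises the plant.

The results are local, and no explicit value of $N_0$ has been derived. They do not cover several inputs, active bounds, approximate integration, non-uniform grids, or periodic operation such as that of the bioreactor in [1].
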